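# A Direct Proof of the Dissipative Projection Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Okamoto and Kojima introduced a closed-form map that makes input-affine dynamics dissipative. Their main theorem states that the map is a differentiable projection into the dissipative dynamics, and that its images cover all such dynamics as its parameters vary. Their proof uses the nonlinear Kalman–Yakubovich–Popov (KYP) lemma and the general solution of a quadratic matrix equation. We replace both by one inner product and one completed square.

The proof also exposes an error in the statement. When the input weight $R$ of the supply rate is singular, we obtain the whole theorem. When $R$ is positive definite, the covering claim is false in general, as we show by an analytic, reachable example. In that case we prove the other claims for the original map, and we prove covering after adding one scalar function to its parameters.

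## 1 Introduction

A system is dissipative when it never stores more energy than it receives (Willems 1972). For an input $u$, a state $x$ and an output $y$, this is the inequality

$$
V(x(t_1))-V(x(t_0))\le\int_{t_0}^{t_1}w(u(s),y(s))\,\mathrm ds,\tag{1}
$$

with storage function $V$ and supply rate $w$.

Okamoto and Kojima (2025) enforce (1) in a learned model by passing its neural networks through a projection. Their Theorem 6 makes two promises: every projected model is dissipative, and every dissipative model can be obtained in this way. To prove it, they eliminate $u$ and solve the resulting matrix equations for the dynamics.

We keep $u$ in the calculation. Their map then becomes the orthogonal projection of the velocity onto a hyperplane, and the covering question concerns a single nonnegative quadratic polynomial.

This note has three contributions.

(i) We prove the projection theorem directly, without the KYP lemma, reachability, or any sign condition on the output weight.

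(ii) We determine exactly which dynamics the original map produces, show that it can miss dissipative ones, and repair it with one extra scalar function.

(iii) We recover the general solution of the KYP equations as a corollary.

## 2 Related Work

**Projected Dynamics.** The idea of correcting a learned vector field along $\nabla V$ is taken from Manek and Kolter (2019), who project onto a half-space to obtain stability. Kojima and Okamoto (2022) extend it to input-output stability. The map studied here is due to Okamoto and Kojima (2025), whose proof is the only earlier one we know. It has three stages:

- the KYP lemma (their Appendix A);
- a quadratic matrix equation, split into three coupled equations under a definiteness assumption (their Appendix D);
- an orthogonal factorization and a componentwise check of idempotence (their Appendix F).

**Dissipation as a Square.** Writing the dissipation rate as $\|\ell+Wu\|^2$ is the idea of Hill and Moylan (1976). Our covering argument is an explicit form of their factorization, with $W$ prescribed in advance. Karsai and Schulze (2026) combine the same power balance with a splitting of the drift along $\nabla V$ to design time discretizations.

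**Regularity of Storage Functions.** Rosier and Sontag (2000) give Hamilton–Jacobi inequalities that have proper, positive definite Lipschitz solutions but no such $C^1$ solutions. Our example concerns a different gap: the inequality has a quadratic solution, while the corresponding equation has no differentiable solution.

## 3 Background

The theorem concerns systems without a direct path,

$$
\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{2}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^l$. The supply rate is

$$
w(u,y)\triangleq y^{\mathrm T}Qy+2y^{\mathrm T}Su+u^{\mathrm T}Ru,
$$

where $Q$ and $R$ are symmetric and $R$ is positive semi-definite.

Let $\mathbb S$ be the set of triples $(f,g,h)$, called dynamics, with $h$ continuous and $h(0)=0$. We require no regularity of $f$ and $g$, because the map of Okamoto and Kojima need not preserve their continuity. Throughout, $V:\mathbb R^n\to\mathbb R_{\ge0}$ is differentiable. A state is *regular* if $\nabla V(x)\ne0$ and *critical* otherwise.

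**Definition 1 (Dissipativity).** We call $V$ a storage function of $(f,g,h)$ if the dissipation rate

$$
d(x,u)\triangleq w(u,h(x))-\nabla V(x)^{\mathrm T}\big(f(x)+g(x)u\big)\tag{3}
$$

is nonnegative for all $x$ and $u$. The dynamics that have a storage function form the set $\mathbb S_{\rm d}$.

This is the usual differential form of (1).

**Proposition 2.** *If $d\ge0$, then (1) holds along every trajectory of (2). The converse holds when $f$ and $g$ are continuous.*

*Proof.* See Appendix A.

For comparison, the KYP equations are obtained by matching coefficients of $u$ in

$$
d(x,u)=\|\ell(x)+W(x)u\|^2\qquad\text{for all }u,\tag{4}
$$

where $\ell(x)\in\mathbb R^q$ and $W(x)\in\mathbb R^{q\times m}$.

## 4 Method

### 4.1 Projection Framework

**Definition 3 (Dissipative projection; Okamoto and Kojima 2025).** A family of differentiable maps $\mathcal P_\theta$ on dynamics is a dissipative projection if each $\mathcal P_\theta$ is idempotent and the union of their images is $\mathbb S_{\rm d}$.

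The maps below act separately at each state. Differentiability refers to their dependence on the values $f(x),g(x),h(x)$.

Fix a constant matrix $W\in\mathbb R^{q\times m}$ with $W^{\mathrm T}W=R$. Given $V$ and $\ell:\mathbb R^n\to\mathbb R^q$, define $\mathcal P_{\ell,V}(f,g,h)\triangleq(f_{\bf d},g_{\bf d},h)$ at regular states by

$$
\begin{aligned}
f_{\bf d}&=\Big(I-\frac{\nabla V\nabla V^{\mathrm T}}{\|\nabla V\|^2}\Big)f+\frac{\nabla V}{\|\nabla V\|^2}\big(h^{\mathrm T}Qh-\|\ell\|^2\big),\\
g_{\bf d}&=\Big(I-\frac{\nabla V\nabla V^{\mathrm T}}{\|\nabla V\|^2}\Big)g+\frac{2\nabla V}{\|\nabla V\|^2}\big(h^{\mathrm T}S-\ell^{\mathrm T}W\big).
\end{aligned}\tag{5}
$$

The *original map* of Okamoto and Kojima is the case $q=m$, $W=\sqrt R$.

Their formula is undefined at critical states, where we leave $f$ and $g$ unchanged. At such a state $d=w(u,h(x))$, whatever values $f$ and $g$ take. We therefore take the domain of $\mathcal P_{\ell,V}$ to be

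$$
\mathbb S_V\triangleq\{(f,g,h)\in\mathbb S:\ w(u,h(x))\ge0\text{ for all }u\text{ and all critical }x\}.
$$

If (5) is defined at every $x\neq0$, then $\mathbb S_V=\mathbb S$, since $w(u,0)=u^{\mathrm T}Ru\ge0$. For other $V$ this domain is the largest possible: no map that retains $h$ can give a triple outside $\mathbb S_V$ the storage function $V$.

### 4.2 Projection onto Dissipative Dynamics

Write $\mathbb S_{\ell,V}$ for the image of $\mathcal P_{\ell,V}$, and note that $\operatorname{rank}R=\operatorname{rank}W\le q$.

**Theorem 4 (Dissipative Projection).**

*(a) The map $\mathcal P_{\ell,V}$ is differentiable and idempotent. Its image consists of the dynamics in $\mathbb S_V$ that satisfy (4) at every regular state. All of them have the storage function $V$.*

*(b) Let $(f,g,h)$ have the storage function $V$. If $\operatorname{rank}R<q$, then $(f,g,h)\in\mathbb S_{\ell,V}$ for some $\ell$. If $\operatorname{rank}R=q$, then such an $\ell$ exists if and only if*

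$$
\min_u d(x,u)=0\quad\text{at every regular }x.\tag{6}
$$

*In particular, (5) is a dissipative projection for $W=\sqrt R$ when $R$ is singular, and for $W=\left[\begin{smallmatrix}\sqrt R\\0\end{smallmatrix}\right]\in\mathbb R^{(m+1)\times m}$ when $R$ is any positive semi-definite matrix.*

*Proof.* See Appendix B.

Geometrically, (4) confines the velocity $f+gu$ to a hyperplane with normal $\nabla V$, and (5) moves the velocity to the nearest point of that hyperplane. For (b), the minimum of $d$ over $u$ must be carried by a component of $\ell$ orthogonal to the range of $W$. If there is no such direction, the minimum must vanish, which is the Hamilton–Jacobi equation (6).

The extra row changes the original map very little. If $s(x)$ is the last component of $\ell$, then $f_{\bf d}$ gains the term $-s^2\nabla V/\|\nabla V\|^2$ and $g_{\bf d}$ stays the same.

**Corollary 5 (Range of the Original Map).** *For every positive semi-definite $R$, the images of the original map cover exactly those dynamics that have a storage function satisfying (4) at regular states, for some $\ell(x)$ and $W(x)$ with $q=m$.*

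*Proof.* One inclusion is Theorem 4(a). For singular $R$, the other is Theorem 4(b). For invertible $R$, the quadratic terms of (4) give $W(x)^{\mathrm T}W(x)=R$. Hence $W(x)$ is invertible, (6) holds, and Theorem 4(b) applies again. $\square$

Thus the original theorem also holds for every $R$ if its target class is read as the solutions of the KYP equations with $q=m$.

### 4.3 General Solution of the KYP Equations

Now allow a direct path, so that $h+ju$ replaces $h$ in (2) and (3).

**Corollary 6 (General Solution).** *Fix a regular state and the values of $\ell$ and $W$ there. Then $(f,g,h,j)$ satisfies (4) at that state if and only if*

$$
W^{\mathrm T}W=R_j\triangleq R+j^{\mathrm T}S+S^{\mathrm T}j+j^{\mathrm T}Qj\tag{7}
$$

*and $(f,g,h)$ is a value of (5) with $S+Qj$ in place of $S$.*

*Proof.* We have $w(u,h+ju)=h^{\mathrm T}Qh+2h^{\mathrm T}(S+Qj)u+u^{\mathrm T}R_ju$, so (4) forces (7). Given (7), apply Theorem 4(a), whose proof treats each state separately, to the weights $(Q,S+Qj,R_j)$. $\square$

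For invertible $Q$, condition (7) can be rewritten as

$$
(j+Q^{-1}S)^{\mathrm T}(-Q)(j+Q^{-1}S)=R-S^{\mathrm T}Q^{-1}S-W^{\mathrm T}W.
$$

This gives the solution formula in Lemma 5 of Okamoto and Kojima (2025), where $Q$ is assumed negative definite.

## 5 Result: The Extra Row Cannot Be Dropped

Theorem 4(b) leaves open whether every dissipative system has *some* storage function satisfying (6). This fails already for the supply rate of input-output stability.

**Proposition 7.** *Let $n=l=m\ge2$, $Q=-I$ and $S=0$, and let $R$ be positive definite. Choose $c\in\mathbb R^n$ with $\|c\|=2$. The system*

$$
\dot x=-x+\sqrt R\,u,\qquad y=x\cos\big(1-\|x-c\|^2\big)
$$

*is reachable and has the storage function $\|x\|^2$. It lies in no image of the original map, for any $\ell$ and any differentiable $V$.*

*Proof.* See Appendix C.

The gap in the earlier proof is the step from $W^{\mathrm T}W=R$ to $W=U\sqrt R$ with $U$ orthogonal. This requires a square $W$, which the KYP lemma does not provide.

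The gap affects only expressiveness, since Theorem 4(a) confirms that the original map produces dissipative models. The mechanical benchmarks of Okamoto and Kojima have $R=0$, so covering holds for them too.

## 6 Conclusion

The dissipative projection theorem follows from projecting a velocity onto a hyperplane and completing a square. Its covering claim holds for the original map when $R$ is singular, and for every positive semi-definite $R$ once $\ell$ has $m+1$ components. Like the original theorem, ours does not assert continuity of the projected vector field at critical states, or existence and uniqueness of its trajectories.

## References

Hill, D. J., and Moylan, P. J. 1976. The stability of nonlinear dissipative systems. *IEEE Transactions on Automatic Control* 21(5): 708–711.

Karsai, A., and Schulze, P. 2026. A discrete gradient scheme for preserving QSR-dissipativity. arXiv:2602.15445.

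Kojima, R., and Okamoto, Y. 2022. Learning deep input-output stable dynamics. *NeurIPS* 35. arXiv:2206.13093.

Manek, G., and Kolter, J. Z. 2019. Learning stable deep dynamics models. *NeurIPS* 32. arXiv:2001.06116.

Okamoto, Y., and Kojima, R. 2025. Learning deep dissipative dynamics. *Proceedings of the AAAI Conference on Artificial Intelligence* 39(18). Numbering follows arXiv:2408.11479.

Rosier, L., and Sontag, E. D. 2000. Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control. *Systems & Control Letters* 41. arXiv:math/9912007.

Willems, J. C. 1972. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis* 45: 321–351.

## Appendix A: Proof of the Differential Form of Dissipativity

This standard argument is included for completeness. A trajectory on $[t_0,t_1]$ has a piecewise continuous input and a continuous state that satisfies (2) at all but finitely many times. The function

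$$
\varphi(t)\triangleq V(x(t))-\int_{t_0}^t w(u,y)\,\mathrm ds
$$

is continuous, and $\varphi'=-d$ at all but finitely many times. If $d\ge0$, the mean value theorem gives (1). When $V$ is $C^1$, this extends to square-integrable inputs and absolutely continuous states, because $\varphi$ is then absolutely continuous.

Conversely, let $f$ and $g$ be continuous. For any state $x$ and constant input $u$, Peano's theorem gives a local $C^1$ trajectory starting at $x$. Inequality (1) then gives $-d(x,u)=\varphi'(t_0^+)\le0$. $\square$

## Appendix B: Proof of the Projection Theorem

**Part (a).** At a regular state, (5) is polynomial in $f,g,h,\ell$ and smooth in $\nabla V$. At a critical state the map is the identity. Hence it is differentiable. It retains $h$, so it maps $\mathbb S_V$ into itself.

Put $r\triangleq d-\|\ell+Wu\|^2$. Since $W^{\mathrm T}W=R$, the terms quadratic in $u$ cancel:

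$$
r=\big(h^{\mathrm T}Qh-\|\ell\|^2-\nabla V^{\mathrm T}f\big)+\big(2h^{\mathrm T}S-2\ell^{\mathrm T}W-\nabla V^{\mathrm T}g\big)u.
$$

At a regular state, (5) therefore says exactly that

$$
f_{\bf d}+g_{\bf d}u=f+gu+r\,\frac{\nabla V}{\|\nabla V\|^2}\qquad\text{for all }u.\tag{8}
$$

Taking the inner product with $\nabla V$ shows that the new dissipation rate is $d-r=\|\ell+Wu\|^2$. So every projected triple has $r=0$ at regular states, and by (8) every such triple in $\mathbb S_V$ is fixed. This proves idempotence and identifies the image. The new rate is a square at regular states, and it is nonnegative at critical states by the definition of $\mathbb S_V$.

**Part (b).** Since $d\ge0$, the triple lies in $\mathbb S_V$. By (a), it remains to solve (4) for $\ell$ at regular states.

Fix $x$ and write $d(u)=a+2b^{\mathrm T}u+u^{\mathrm T}Ru$. On $\ker R$ this function is affine and nonnegative, so $b\perp\ker R$. Hence $b=-Ru_*$ for some $u_*$, and

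$$
d(u)=\delta+\|W(u-u_*)\|^2,\qquad \delta\triangleq d(u_*)=\min_u d(u)\ge0.
$$

If $\operatorname{rank}R<q$, choose a unit vector $e\in\mathbb R^q$ orthogonal to the range of $W$. By Pythagoras' theorem,

$$
\ell(x)\triangleq\sqrt\delta\,e-Wu_*
$$

satisfies (4).

If $\operatorname{rank}R=q$, then $W$ is onto, so $\ell+Wu$ vanishes for some $u$ and (4) forces $\delta=0$. Conversely, when $\delta=0$, the choice $\ell(x)=-Wu_*$ satisfies (4). $\square$

## Appendix C: Proof of the Counterexample

Since $\sqrt R$ is invertible, every $C^1$ path is a trajectory, so the system is reachable.

Put $\sigma(x)\triangleq1-\|x-c\|^2$. For any differentiable $V$, put $U\triangleq\frac12(\|x\|^2-V)$. Completing the square in (3) gives

$$
d(x,u)=\big\|\sqrt R\,u-\tfrac12\nabla V\big\|^2+\|x\|^2\sin^2\sigma-\|\nabla U\|^2.\tag{9}
$$

For $V=\|x\|^2$ we have $U=0$, so $d\ge0$.

Now suppose the system lies in an image $\mathbb S_{\ell,V}$ of the original map. By Theorem 4, $V$ is a storage function and satisfies (6).

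Let $B$ be the closed unit ball centered at $c$. On $B$ we have $x\ne0$ and $0\le\sigma\le1<\pi/2$, so $h(x)\neq0$. Since $0\le d(x,0)=\nabla V^{\mathrm T}x-\|h\|^2$, every point of $B$ is regular. Equations (6) and (9) now give

$$
\|\nabla U\|=\|x\|\sin\sigma\qquad\text{on }B.
$$

Thus $\nabla U$ vanishes on the boundary sphere and nowhere inside it.

Because $n\ge2$, any two points of the sphere are joined by a circular arc within it, so $U$ is constant on the sphere. A continuous function on $B$ that is constant on the boundary attains its maximum or its minimum at an interior point. There $\nabla U=0$, a contradiction. $\square$
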